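\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\bin}{Bin}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Composition in Semi-supervised
Distribution Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint probability mass function (pmf) is to be estimated from $m$
labeled and $n$ unlabeled samples, with $m=o(n)$. The main result of
Erol and Zheng gives the first-order minimax risk under $l^p_p$
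losses, $1\le p\le2$, and smooth $f$-divergences, and states that
composing optimal univariate estimators attains it. We give a direct
proof from three elementary lemmas. It needs no auxiliary minimax
problems and no polynomial approximation, and it also evaluates the
$l^p_p$ constant. For unbounded divergences such as KL, the composition
as originally defined has infinite risk, and we supply the correction
that is needed.
\end{abstract}

\section{Introduction}
The minimax risk of estimating a pmf on a fixed alphabet is known
exactly under $l^2_2$ loss \cite{trybula}, and to first order under KL
divergence, $l_1$ loss and smooth $f$-divergences \cite{braess,kamath}.

When labels are scarce, most observations of a pair $(X,Y)$ reveal only
$X$. For this setting Erol, Sula and Zheng \cite{esz} proposed the
\emph{joint composition}, which multiplies the empirical marginal of
$X$ by a univariate estimate of each conditional law of $Y$. They
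treated $l^p_p$ losses with $p\ge2$. Erol and Zheng
\cite[Theorems~4 and~7]{ez} extended the result to $1\le p\le2$ and to
$f$-divergences. Their argument, the only one we know, passes through
two auxiliary minimax problems. It evaluates a binomial mixture of
risks by Bernstein approximation and several tail estimates, and it
treats the unknown marginal by expanding the joint loss.

We bound the joint risk directly. For the upper bound, two inverse
binomial moments replace the approximation theory (Lemma~\ref{lem:bin}).
The marginal is then split off by Minkowski's inequality, or by a scalar
substitute for it (Lemma~\ref{lem:prod}). For the lower bound, one
calculation with a Beta posterior serves both families of losses
(Lemma~\ref{lem:low}). We obtain both risk formulas of \cite{ez} in
full. We also obtain the optimality of the composition as stated there,
for the $l^p_p$ losses and for all bounded divergences. For unbounded
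divergences that statement is false with the estimator of \cite{esz},
and Section~\ref{sec:resf} gives the corrected form.

Conditioning on the $X$-values and testing against a uniform marginal
come from \cite{esz,ez}. The inverse moments are classical \cite{chao},
and the first one bounds an error term in \cite{esz}. Dirichlet priors
are a standard source of lower bounds \cite{paninski,kamath}, and
Lemma~\ref{lem:low} is an elementary instance of the Bayesian approach
to local asymptotic minimaxity \cite{vdv}. Independent rows concentrated
near the uniform pmf were used for Markov chains in \cite{hao}, where
the analogue of the constant in Theorem~\ref{thm:f} appears.

\section{Notations \& Preliminaries}
The alphabets have fixed sizes $k=|\cX|\ge1$ and $d=|\cY|\ge2$, and $Z$
is a standard normal variable. We write a joint pmf as
$P(x,y)=w_x\theta_x(y)$, with \emph{marginal} $w$ and \emph{rows}
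$\theta_x$. The data are $m$ i.i.d.\ pairs from $P$ and, independently,
$n$ i.i.d.\ draws from $w$. For a loss $\cL$, put
\[
R_{m,n}=\inf_{Q}\sup_{P}\E\cL(P,Q),\quad
r_t=\inf_{q_t}\sup_{\theta}\E\cL(\theta,q_t).
\]
Here $Q$ is a joint pmf computed from the data, and $q_t$ is a pmf on
$\cY$ computed from $t\ge0$ draws from $\theta$. A superscript $p$ or
$f$ indicates the loss. An estimator is \emph{first-order optimal} if
its worst-case risk is $1+o(1)$ times the minimax risk.

Fix a univariate estimator $q^*=(q^*_t)_{t\ge0}$ with worst-case risks
$\rho_t$. Let $T_x\sim\bin(m,w_x)$ count the pairs with $X=x$, and let
$\hat\theta_x$ be $q^*_{T_x}$ applied to their labels. Let $\hat w$ be
the empirical pmf of all $m+n$ values of $X$. The \emph{joint
composition} \cite{esz} is $Q(x,y)=\hat w_x\hat\theta_x(y)$.

Given all the $X$-values, $\hat w$ and $T_x$ are fixed, and the labels
attached to $x$ are i.i.d.\ from $\theta_x$. Hence
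\begin{equation}\label{eq:cond}
\E\big[\cL(\theta_x,\hat\theta_x)\mid X\text{-values}\big]\le\rho_{T_x}.
\end{equation}
Summing binomial variances gives
\begin{equation}\label{eq:var}
\E\|\hat w-w\|_2^2\le 1/n .
\end{equation}

\subsection{$l^p_p$ losses for $1\le p\le2$}
Here $\cL(P,Q)=\|P-Q\|_p^p$, and the suprema run over all pmfs. In
\cite{ez}, $C_p$ denotes $\lim_t t^{p/2}r^p_t$. We will show along the
way that this limit exists and equals
\begin{equation}\label{eq:Cp}
C_p\triangleq d^{\,1-p}(d-1)^{p/2}\E|Z|^p .
\end{equation}

\subsection{$f$-divergences}
Here $\cL(P,Q)=D_f(P\|Q)=\sum Qf(P/Q)$. The function $f$ is strictly
convex and thrice differentiable on $(0,\infty)$, with $f(1)=0$ and
$f''(1)>0$. (The last condition is implicit in the rate
$r^f_t=\Theta(1/t)$ used in \cite{ez}.) It is also subexponential:
$f(v)e^{-\eta v}\to0$ as $v\to\infty$, for every $\eta>0$. The further
conditions at $0^+$ imposed in \cite{ez} are not needed.

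In $r^f_t$, the pmf $\theta$ ranges over
$\Delta_\delta=\{\theta:\min_y\theta(y)\ge\delta\}$, where
$0<\delta<1/d$. Like \cite{ez}, we start from the univariate result of
\cite{kamath}: under these assumptions,
\[
t\,r^f_t\to C_f\triangleq (d-1)f''(1)/2 .
\]
In $R^f_{m,n}$, the pmf $P$ ranges over any class $\cP$ that contains a
neighborhood of the uniform pmf and whose members satisfy $w_x\ge\delta$
and $\theta_x\in\Delta_\delta$ for all $x$. Thus the floor $\delta$,
left implicit in \cite{ez}, may be placed either on the joint pmf or on
its factors.

It is convenient to write
\begin{equation}\label{eq:g}
\begin{gathered}
D_f(P\|Q)=\sum P\,g(Q/P),\\
g(s)\triangleq sf(1/s)+f'(1)(s-1),
\end{gathered}
\end{equation}
which is valid because the linear terms sum to zero. The function $g$ is
strictly convex, with $g(1)=g'(1)=0$ and $g''(1)=f''(1)$. So $g$
decreases on $(0,1]$, increases on $[1,\infty)$, and
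\begin{equation}\label{eq:quad}
g(s)=\big(\tfrac12f''(1)+o(1)\big)(s-1)^2\quad\text{as }s\to1 .
\end{equation}
We set $g(0)=g(0^+)$. This is finite for the squared Hellinger and
Le~Cam divergences, and infinite for KL and $\chi^2$.

If $g(0)<\infty$, put $c=0$. Otherwise fix $c\in(0,\delta/2]$ so small
that
\begin{equation}\label{eq:c}
\delta\,g(c/\delta)>\max_{\theta\in\Delta_\delta}
D_f(\theta\|\mathrm{uniform}).
\end{equation}
To \emph{guard} a pmf is to replace it by the uniform pmf if it has an
entry below $c$. A row estimate with such an entry has loss at least
$\delta g(c/\delta)$ by \eqref{eq:g}, so guarding never increases the
loss of a row. The \emph{guarded composition} is the joint composition
with $\hat w$ and every $\hat\theta_x$ guarded.

\section{Results}
Throughout, $m\to\infty$ and $m=o(n)$.

\subsection{$l^p_p$ loss functions}
\begin{thm}[Theorem 4 of \cite{ez}]\label{thm:p}
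Let $1\le p\le2$. Then $t^{p/2}r^p_t\to C_p$ and
\[
R^p_{m,n}=k^{1-p/2}\,C_p\,m^{-p/2}+o(m^{-p/2}).
\]
If $q^*$ is first-order optimal for $r^p_t$, then its joint composition
is first-order optimal for $R^p_{m,n}$.
\end{thm}

\subsection{$f$-divergences}\label{sec:resf}
\begin{thm}[Theorem 7 of \cite{ez}, corrected when $g(0)=\infty$]
\label{thm:f}
We have
\[
R^f_{m,n}=k\,C_f/m+o(1/m).
\]
If $q^*$ is first-order optimal for $r^f_t$, then its guarded
composition is first-order optimal for $R^f_{m,n}$.
\end{thm}

When $g(0)<\infty$ the guard never acts, so this is the statement of
\cite{ez}. When $g(0)=\infty$ and $k\ge2$, the empirical marginal has to
be modified: with positive probability some $x$ is never observed, and
the loss is then infinite. The rows can usually be left as they are.

\begin{corol}\label{cor}
Let $g(0)=\infty$ and let $q^*$ be first-order optimal. It is enough to
guard the marginal in each of these cases:
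\begin{enumerate}
\item[(a)] $\rho_t=r^f_t$ for all $t$, as in the displayed hypothesis of
\cite[Theorem~7]{ez};
\item[(b)] every $\rho_t$ is finite, and $g(s/2)=O(g(s))$ as $s\to0$,
as holds for KL and $\chi^2$;
\item[(c)] $q^*$ adds a fixed positive constant to each count and
normalizes.
\end{enumerate}
\end{corol}

The Appendix shows that the rows cannot be left unguarded for all $f$
and $q^*$.

\section{Proofs for Theorems}
The three lemmas are stated and proved in Section~\ref{sec:supp}. All
upper bounds below are uniform in $P$.

\subsection{$l^p_p$ loss functions}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:p}]
\emph{Lower bound.} The worst-case risk is at least the average risk
under the prior of Lemma~\ref{lem:low}. Apply that lemma with
$V_m=W_m^p$ to each of the $kd$ cells:
\begin{equation}\label{eq:lowp}
\liminf m^{p/2}R^p_{m,n}\ge kd\,\nu^p\E|Z|^p=k^{1-p/2}C_p .
\end{equation}

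\emph{The univariate constant.} The case $k=1$ of \eqref{eq:lowp} is
$\liminf t^{p/2}r^p_t\ge C_p$. Conversely, let $S_t\sim\bin(t,v_t)$ with
$v_t\to v$. Then $(S_t-tv_t)/\sqrt t$ has fourth moment at most $1$ and
tends in law to $\sqrt{v(1-v)}\,Z$, so its $p$th absolute moment
converges. By compactness of the simplex, $t^{p/2}$ times the worst-case
risk of the empirical pmf therefore tends to
\[
\E|Z|^p\,\max_\theta\sum_y\big(\theta(y)(1-\theta(y))\big)^{p/2}.
\]
By concavity the maximum is at the uniform pmf, so this equals $C_p$.
Hence $t^{p/2}r^p_t\to C_p$, and so $t^{p/2}\rho_t\to C_p$.

\emph{Upper bound.} Split the error of the composition as
\[
P(x,\cdot)-Q(x,\cdot)
=w_x(\theta_x-\hat\theta_x)+(w_x-\hat w_x)\hat\theta_x .
\]
We have $\|\hat\theta_x\|_p\le1$, and $\E|w_x-\hat w_x|^p\le n^{-p/2}$
by \eqref{eq:var}. Minkowski's inequality and \eqref{eq:cond} give
\begin{equation}\label{eq:mink}
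\big(\E\|P-Q\|_p^p\big)^{1/p}
\le\Big(\sum_xw_x^p\E\rho_{T_x}\Big)^{1/p}+\frac{k^{1/p}}{\sqrt n}.
\end{equation}
Now use the concavity of $z\mapsto z^{p/2}$, followed by
Lemma~\ref{lem:bin} with $\sigma_t=\rho_t^{2/p}$ and $\sum_xw_x=1$:
\begin{align*}
\sum_xw_x^p\E\rho_{T_x}
&\le k\Big(\frac1k\sum_xw_x^2\E\sigma_{T_x}\Big)^{p/2}\\
&\le k\bigg(\frac{C_p^{2/p}+o(1)}{km}\bigg)^{p/2}.
\end{align*}
The last term of \eqref{eq:mink} is $o(m^{-1/2})$. So the risk is at
most $(k^{1-p/2}C_p+o(1))m^{-p/2}$, which matches \eqref{eq:lowp}.
\end{IEEEproof}

\subsection{$f$-divergences}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:f}]
\emph{Lower bound.} Use the prior of Lemma~\ref{lem:low}. Fix a cell,
write $\pi=P(x,y)$, and put
\[
V_m=\ind{P\in\cP}\,m\pi\,g\big(Q(x,y)/\pi\big).
\]
The worst-case risk over $\cP$, times $m$, is at least the sum of
$\E V_m$ over the cells. Since $P$ tends to the uniform pmf in
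probability, $\pr(P\in\cP)\to1$ and $\pi\to1/(kd)$ in probability. On
the event $W_m>u$ we have $|Q(x,y)/\pi-1|>u/(\pi\sqrt m)$. There
\eqref{eq:quad} and the monotonicity of $g$ on each side of $1$ give
$V_m\ge\frac12kdf''(1)u^2-o_{\pr}(1)$. By Lemma~\ref{lem:low},
\[
\liminf mR^f_{m,n}\ge kd\cdot\tfrac12kdf''(1)\,\nu^2=kC_f .
\]

\emph{Upper bound.} Replace $q^*$ by its guarded version. This increases
no $\rho_t$ and makes every $\rho_t$ finite. Let $\tilde w$ be the
guarded marginal. The ratios
\[
\alpha_x=\tilde w_x/w_x,\qquad
\beta_{xy}=\hat\theta_x(y)/\theta_x(y)
\]
lie in $[c,1/\delta]$, and $Q(x,y)/P(x,y)=\alpha_x\beta_{xy}$. The guard
changes $\hat w$ only if $\|\hat w-w\|_2\ge\delta/2$. So in all cases
$|\tilde w_x-w_x|\le(2/\delta)\|\hat w-w\|_2$, and \eqref{eq:var} gives
\begin{equation}\label{eq:alpha}
\E(\alpha_x-1)^2\le4/(\delta^4n).
\end{equation}
Fix $\eps>0$ and apply Lemma~\ref{lem:prod} to each term of
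\eqref{eq:g}. By \eqref{eq:cond} and \eqref{eq:alpha},
\begin{equation}\label{eq:upf}
\E D_f(P\|Q)\le(1+\eps)\sum_xw_x\E\rho_{T_x}+\frac{4K}{\delta^4n}.
\end{equation}
As $w_x\ge\delta$, Lemma~\ref{lem:bin} with $\sigma_t=\rho_t$ bounds
each summand by $(C_f+o(1))/m$. The last term is $o(1/m)$. Letting
$m\to\infty$ and then $\eps\to0$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Corollary~\ref{cor}]
By \eqref{eq:c}, the guard lowers the loss by at least a fixed positive
amount whenever it acts. Every sample of length $t$ has probability at
least $\delta^t$. So the guard cannot act on an exactly minimax
estimator, which proves (a).

For the other cases, write $\beta=q^*_t(y)/\theta(y)$ and
\[
\tau_t=\sup_{\theta\in\Delta_\delta,\,y}
\E\big[g(c\beta)\ind{\beta<c}\big].
\]
In both cases $\rho_t$ and $\tau_t$ are finite, and $\tau_t=O(1/t)$. In
(b), this holds because $g(cs)/g(s)$ is bounded on $(0,c]$, so that
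$\tau_t=O(\rho_t)$. In (c), $1/\beta=O(t)$ gives
$g(c\beta)\le e^{o(t)}$, while $\pr(\beta<c)\le e^{-\Omega(t)}$ by
Hoeffding's inequality.

Lemma~\ref{lem:prod} covers $\beta\ge c$. For $\beta<c$ and
$\alpha\in[c,1/\delta]$,
\[
g(\alpha\beta)\le g(\beta)+2|\alpha-1|\,g(c\beta).
\]
This follows from monotonicity if $\alpha\ge1$, and from convexity on
$[c\beta,\beta]$ if $\alpha<1$. So \eqref{eq:upf} holds with the extra
term $2\sum_xw_x\E[|\alpha_x-1|\tau_{T_x}]$. By Cauchy--Schwarz,
\eqref{eq:alpha} and Lemma~\ref{lem:bin} with $\sigma_t=\tau_t^2$, this
term is $O((nm)^{-1/2})=o(1/m)$.
\end{IEEEproof}

\section{Supplementary Results}\label{sec:supp}
\begin{lemma}\label{lem:bin}
Let $0\le\sigma_t<\infty$ for all $t\ge0$, and suppose that
$\limsup t\sigma_t\le\gamma<\infty$. If $T\sim\bin(m,v)$, then uniformly
in $v\in[0,1]$,
\[
v^2\E\sigma_T\le\gamma v/m+o(1/m).
\]
\end{lemma}
\begin{IEEEproof}
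Given $\eps>0$, there is a $B$ such that
\[
\sigma_t\le\frac{\gamma+\eps}{t+1}+\frac{B}{(t+1)(t+2)}
\quad\text{for all }t\ge0,
\]
since the first term alone suffices for large $t$. The identity
$\binom mt/(t+1)=\binom{m+1}{t+1}/(m+1)$, used once and twice, gives
\[
\E\frac{v}{T+1}\le\frac1m,\qquad
\E\frac{v^2}{(T+1)(T+2)}\le\frac1{m^2}.
\]
Hence $v^2\E\sigma_T\le(\gamma v+\eps)/m+B/m^2$.
\end{IEEEproof}

The next lemma looks at one cell at a time. It therefore applies to
every joint estimator, whatever marginal that estimator outputs.

\begin{lemma}\label{lem:low}
Let $w$ be uniform and draw the rows independently from
$\mathrm{Dirichlet}(a,\dots,a)$, where $a=\lceil\sqrt m\rceil$. Then $P$
tends to the uniform pmf in probability. For any sequence of estimators
and any cell $(x,y)$, put
\[
W_m=\sqrt m\,|Q(x,y)-P(x,y)|,\qquad \nu=\sqrt{\frac{d-1}{kd^2}} .
\]
Let $\lambda,p>0$. Suppose that random variables $V_m\ge0$ satisfy, for
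each fixed $u>0$, $V_m\ge\lambda u^p-o_{\pr}(1)$ on the event $W_m>u$.
Then $\liminf\E V_m\ge\lambda\nu^p\E|Z|^p$.
\end{lemma}
\begin{IEEEproof}
Each $\theta_x(y)$ has mean $1/d$ and variance at most $1/a$, which
proves the first claim. Let $N$ count the labeled pairs equal to
$(x,y)$. The unlabeled sample is independent of the rows and of the
labeled sample. So the posterior of $\theta_x(y)=kP(x,y)$ is
$\mathrm{Beta}(I,J)$, with $I=a+N$ and $J=(d-1)a+T_x-N$. By Chebyshev's
inequality, $(I,J)/m\to(1,d-1)/(kd)$ in probability.

Take deterministic integer sequences $i,j$ such that $(i,j)/m$ has this
limit. A $\mathrm{Beta}(i,j)$ variable can be written as $\xi=G/(G+H)$,
where $G$ and $H$ are independent sums of $i$ and $j$ independent unit
exponentials. Then
\[
\xi-\frac{i}{i+j}=\frac{j(G-i)-i(H-j)}{(i+j)(G+H)} .
\]
By the central limit theorem and the law of large numbers, $\sqrt m$
times this tends in law to a centered normal of variance
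$\lim mij/(i+j)^3=k^2\nu^2$. The limit law is continuous, so the
distribution functions converge uniformly. Among intervals of a given
length, the centered one has the largest normal mass. Therefore
\[
\sup_z\pr\big(\sqrt m\,|z-\xi/k|\le u\big)\to\pr(\nu|Z|\le u).
\]
This holds for all such sequences, so it holds in probability with
$(I,J)$ in place of $(i,j)$. Given the data, $Q(x,y)$ is one particular
$z$. Bounded convergence now gives
\[
\liminf\pr(W_m>u)\ge\pr(\nu|Z|>u).
\]
For $v>0$, let $u$ decrease to $(v/\lambda)^{1/p}$. The hypothesis
yields $\liminf\pr(V_m>v)\ge\pr(\lambda\nu^p|Z|^p>v)$. Integrate over
$v$ and apply Fatou's lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:prod}
For each $\eps>0$ there is a $K$ such that, for all
$\alpha,\beta\in[c,1/\delta]$,
\[
g(\alpha\beta)\le(1+\eps)g(\beta)+K(\alpha-1)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $(\alpha_j,\beta_j)$ violates the inequality with $K=j$,
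for every $j$. Pass to a subsequence with $\beta_j\to\beta$. By the
choice of $c$, the function $g$ is continuous and bounded on
$[c^2,\delta^{-2}]$. Hence $\alpha_j\to1$ and
$g(\beta)\ge(1+\eps)g(\beta)$, which forces $\beta=1$. Now
\eqref{eq:quad} and
$|\alpha_j\beta_j-1|\le|\beta_j-1|+|\alpha_j-1|/\delta$ give
\[
\sqrt{g(\alpha_j\beta_j)}\le(1+o(1))\sqrt{g(\beta_j)}+O(|\alpha_j-1|).
\]
Squaring with $(u+v)^2\le(1+\frac\eps2)u^2+(1+\frac2\eps)v^2$ gives a
contradiction for large $j$.
\end{IEEEproof}

\section{Conclusion}
To first order, the row $x$ costs no more than a univariate problem with
$mw_x$ samples, and estimating the marginal costs nothing when $m=o(n)$.
A Dirichlet prior shows, cell by cell, that no estimator does better.
These facts give the minimax constants and the optimality of composition
for both families of losses, provided that estimates near zero are
guarded when the divergence is unbounded.

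\appendices
\section{Unguarded Rows Can Fail}
This example is not used in the proofs. Let $k=d=2$ and
$f(v)=ve^{\sqrt v}+e(1-3v)/2$. This function meets all the assumptions
above, as well as those of \cite{ez} at $0^+$, and
$g(s)=e^{1/\sqrt s}+e(s-3)/2$. Let
\[
b=\min_{0<v<1}\frac{-\log(v(1-v))}{2\sqrt v}>0,
\]
and let $v_0$ attain the minimum. Let $P$ have a uniform marginal and
both rows equal to $(v_0,1-v_0)$. Take $\cP=\{P':\min P'\ge\delta\}$,
with $\delta<\min P$.

Start from a guarded first-order optimal estimator. For large even $t$,
change its output on the single sample $(1,2,\dots,1,2)$ to the pmf with
first entry $(bt-t^{1/8})^{-2}$. If $\theta(1)=v$, this sample has
probability $(v(1-v))^{t/2}\le e^{-bt\sqrt v}$, with equality at $v_0$.
Its loss is at most $e^{\sqrt v(bt-t^{1/8})}+O(1)$. The change thus adds
at most $e^{-\sqrt\delta\,t^{1/8}}+O(2^{-t})$ to the risk. The new
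estimator is still first-order optimal, and every $\rho_t$ is finite.

Compose it with the guarded marginal, taking $m=2t$ and
$n=\lceil m^{3/2}\rceil$. Consider the event that $T_1=t$, that these
$t$ labels form the sample above, and that the unlabeled count of $x=1$
lies in $[n/2-2\sqrt n,\,n/2-\sqrt n]$. Its probability under $P$ is
$\Omega(m^{-1}e^{-bt\sqrt{v_0}})$. On this event, for large $m$, the
guard leaves the marginal unchanged and $\alpha_1\le1-n^{-1/2}$. Hence
\[
g(\alpha_1\beta_{11})\ge
\exp\!\Big(\sqrt{v_0}\,(bt-t^{1/8})\big(1+\tfrac1{2\sqrt n}\big)\Big)
-\tfrac{3e}{2}.
\]
Since $t/\sqrt n=\Theta(m^{1/4})$, the risk is at least
$e^{\Omega(m^{1/4})}$, although $m=o(n)$.

\end{document}
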